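# EXACT HIGH-FREQUENCY EFFICIENCY AND OPTIMAL GRIDS FOR MULTISCALE DIFFUSION MMD TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiscale martingale maximum mean discrepancy test on a closed $d$-dimensional manifold combines $L$ diffusion kernels through their inverse covariance. We determine how far this combination can improve on the best single diffusion time. We assume a smooth positive null density and a local alternative in a Laplace eigenspace with eigenvalue $\lambda$. The sample size tends to infinity first, and then $L,\lambda\to\infty$ with $L=o(\sqrt\lambda)$. Uniformly over all grids, the noncentrality is $\gamma_d\Omega+o(L)$ times that of the best single time, where $\gamma_d$ is explicit and $\Omega\in[0,L]$ is determined by one scalar equation. The largest gain, $(\gamma_d+o(1))L$, requires almost all times to collapse onto $L/\lambda$. When the eigenvalue is known only up to a fixed factor, asymptotically minimax grids collapse onto finitely many times. Discarding covariance eigenvalues below $\kappa\le1$ limits the gain to $(\gamma_d/\pi+o(1))\Lambda$, where $\Lambda=\log(\lambda^{d/2}/\kappa)$ and $\log L\ll\Lambda\ll\sqrt\lambda$. This constant is also sharp.

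## 1 INTRODUCTION

Suppose two samples of compass bearings have densities that differ by a small ripple $\cos kx$. A diffusion kernel with a short time keeps the ripple together with the noise in many higher harmonics. A long time removes that noise, but it also weakens the ripple relative to the lower harmonics. No single time isolates the harmonic $k$. A signed combination of several times can suppress noise on both sides of it. We ask how much can be gained in this way, and which times should be combined.

Anonymous (2026) develops the martingale maximum mean discrepancy (MMD) test of Chatterjee and Ramdas (2026) for diffusion kernels on compact manifolds. For one kernel, that paper gives an exact criterion for whether more diffusion improves local efficiency. For a grid, it proves a noncentral chi-square limit, with a covariance threshold that removes nearly redundant directions. The noncentrality is left as a quadratic form in an inverse matrix, and the grid is taken as given. In all six single-eigenspace experiments of its Table 5, the aggregate is less powerful than the best time in the grid.

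Other kernel combinations raise the same question. Gretton et al. (2012) optimize nonnegative weights. Kübler et al. (2020) allow signed weights in a Wald test, and Chatterjee and Bhattacharya (2025) derive the local limit of a Mahalanobis aggregate. These works do not evaluate the best possible improvement over the best bandwidth. Bandwidth aggregation and spectral regularization attain minimax rates over smoothness classes, up to iterated logarithms (Schrab et al., 2023; Hagrass and Sriperumbudur, 2026), but such rates do not measure that improvement at a given alternative.

Mathematically, the noncentrality is the reproducing kernel of a space of real exponential sums, sampled on the Laplace spectrum. For Lebesgue measure on an interval, Borwein and Erdélyi (2000) show that its largest value at an interior point has order $L$, without a sharp constant. Erdélyi et al. (2020) bound related leverage scores for imaginary exponents. Exact asymptotics are known for Müntz polynomials with regularly growing exponents (Lubinsky and Saff, 2007; Stefánsson, 2010). Grid design requires asymptotics that are uniform over arbitrary exponents, on a discrete spectrum with correlated modes.

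We prove such a formula for every closed manifold and every smooth positive null density, in the iterated high-frequency limit described in the abstract. For single-eigenspace alternatives it identifies the best grids, and these are as redundant as possible. It also gives alternatives against which the aggregate has limiting power tending to one, while the power of every single time tends to the level. We then find the exact cost of the covariance threshold. Sections 2 to 4 give the setting, the results and a circle example. The proofs are in the appendix.

## 2 METHODOLOGY

### 2.1 GEOMETRIC SETUP AND LOCAL ALTERNATIVES

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d$, with normalized volume $\mathfrak m$, and put $q=d/2$. Let $\varphi_j$ be real orthonormal eigenfunctions of $-\Delta$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The diffusion kernel at time $a>0$ gives weight $e^{-a\lambda_j}$ to mode $j$. Kernels are not truncated, and sums over modes start at $j=1$.

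Fix a smooth, strictly positive probability density $\rho$. A *direction* is a finitely supported sequence $\theta$ with $\sum_j\theta_j^2=1$. We observe independent samples $X_1,\dots,X_n\sim P_n$ and $Y_1,\dots,Y_n\sim Q_n$, where

$$P_n=\rho\,\mathfrak m,\qquad Q_n=\Big(\rho-\varepsilon_n\sum_j\theta_j\varphi_j\Big)\mathfrak m. \tag{1}$$

Local alternatives have $n\varepsilon_n^2/\sqrt{\log n}\to c\in(0,\infty)$. With $c_{jl}=\operatorname{Cov}_{\rho\mathfrak m}(\varphi_j,\varphi_l)$, set

$$A(a)=\sum_j\theta_j^2e^{-a\lambda_j},\qquad N(a)=\sum_{j,l}c_{jl}^2e^{-a(\lambda_j+\lambda_l)},\qquad \mathcal E(a)=\frac{A(a)}{2\sqrt{N(a)}}.$$

The single-time martingale statistic converges to $N(c\,\mathcal E(a),1)$ (Anonymous, 2026, Theorem 3.2 and Section 3.2). Our benchmark is $\mathcal E_*=\sup_{a>0}\mathcal E(a)$, the efficiency of a time chosen with knowledge of the alternative.

### 2.2 MULTISCALE STATISTIC AND EFFICIENCY GAIN

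A *grid* is a set of distinct positive times $a_1,\dots,a_L$. Let $\xi_{ij}=\varphi_j(X_i)-\varphi_j(Y_i)$, and let $\bar\xi_{i-1,j}$ be its average over the first $i-1$ pairs. Define

$$\boldsymbol D_i=\Big(\sum_je^{-a_\ell\lambda_j}\bar\xi_{i-1,j}\,\xi_{ij}\Big)_{\ell\le L},\qquad \boldsymbol S_n=\sum_{i=2}^n\boldsymbol D_i,\qquad \widehat{\boldsymbol G}_n=\frac1{\log n}\sum_{i=2}^n\boldsymbol D_i\boldsymbol D_i^\top .$$

The rank-adaptive (RA) statistic is $Q_n^{\rm RA}=\boldsymbol S_n^\top(\widehat{\boldsymbol G}_n)^+_{\kappa_n}\boldsymbol S_n/\log n$. Here $(\cdot)_\kappa^+$ inverts the eigenvalues above $\kappa$ and discards the others. The test uses a chi-square critical value, with the retained rank as its degrees of freedom.

Put $\boldsymbol A=(A(a_\ell))_{\ell\le L}$ and $\boldsymbol\Gamma_{\ell\ell'}=4\sum_{j,l}c_{jl}^2e^{-a_\ell\lambda_j-a_{\ell'}\lambda_l}$. This matrix is positive definite (Section A). For a fixed grid and $\kappa_n=(\log n)^{-1/8}$, Theorem 3.5 of Anonymous (2026) gives $\widehat{\boldsymbol G}_n\to\boldsymbol\Gamma$ in probability and

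$$\boldsymbol S_n/\sqrt{\log n}\Rightarrow N_L(c\boldsymbol A,\boldsymbol\Gamma),\qquad Q_n^{\rm RA}\Rightarrow\chi^2_L\big(c^2\boldsymbol A^\top\boldsymbol\Gamma^{-1}\boldsymbol A\big). \tag{2}$$

We define the *gain* of a coefficient vector $v\ne0$, of the grid, and of the grid at cutoff $\kappa$ by

$$\mathcal G(v)=\frac{(v^\top\boldsymbol A)^2}{\mathcal E_*^2\,v^\top\boldsymbol\Gamma v},\qquad G=\frac{\boldsymbol A^\top\boldsymbol\Gamma^{-1}\boldsymbol A}{\mathcal E_*^2},\qquad G_\kappa=\frac{\boldsymbol A^\top\boldsymbol\Gamma_\kappa^{+}\boldsymbol A}{\mathcal E_*^2}.$$

Thus $G$ is the maximum of $\mathcal G$, and $G_\kappa$ is its maximum over the span of the retained eigenvectors.

## 3 THEORETICAL RESULTS

We first evaluate the gain of an arbitrary grid, then optimize the grid, and finally account for the cutoff. The manifold and $\rho$ are fixed, and $\lambda$ always denotes an eigenvalue. Except in Theorem 3.4, we take the limit (2) and then let

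$$\lambda\to\infty,\qquad L\to\infty,\qquad L=o(\sqrt\lambda). \tag{3}$$

### 3.1 EFFICIENCY OF AN ARBITRARY GRID

Define the *resolution* of a grid at $\lambda$, and a dimensional constant, by

$$\Omega(\lambda)=\min\Big\{r\ge0:\ \sum_{\ell=1}^L\frac{2a_\ell\lambda}{(a_\ell\lambda)^2+r^2}\le1\Big\},\qquad \gamma_d=\frac{\Gamma(q)}{\pi}\Big(\frac eq\Big)^q. \tag{4}$$

Each summand is at most $1/r$, so $\Omega\le L$. On the circle $\gamma_1=\sqrt{2e/\pi}$, and on every surface $\gamma_2=e/\pi$.

**Theorem 3.1** (Multiscale efficiency formula). *Assume (3). Uniformly over all grids of $L$ times and all directions in the eigenspace of $\lambda$,*

$$G=\gamma_d\,\Omega(\lambda)+o(L). \tag{5}$$

*More generally, fix $R\ge1$. Uniformly over all grids and all directions supported on eigenvalues in $[\lambda,R\lambda]$,*

$$G=\frac{\Gamma(q)}{\pi\sup_{a>0}(2a)^qA(a)^2}\sum_{j,l}\frac{\theta_j^2\theta_l^2}{\lambda_j^{q}}\,\frac{\sin\{\Omega(\lambda_j)(\lambda_l/\lambda_j-1)\}}{\lambda_l/\lambda_j-1}+o(L), \tag{6}$$

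*where the last ratio equals $\Omega(\lambda_j)$ when $\lambda_l=\lambda_j$.*

The leading term in (5) does not involve the null density, and it involves the geometry only through the dimension. Formula (6) shows that the grid acts near $\lambda$ as a band-pass filter of relative width $1/\Omega(\lambda)$.

The exponent $1/2$ in (3) cannot be increased. On the circle and on round spheres, every grid has $G=O(\sqrt\lambda)$ against a single eigenspace (Section B).

### 3.2 OPTIMAL GRIDS AND LOCAL POWER

Suppose the times form one cluster, so that $\max_\ell|a_\ell\lambda/L-y|\to0$ for some $y>0$. At $r=vL$, the sum in (4) tends to $2y/(y^2+v^2)$. Hence (5) becomes a semicircle law:

$$G/L\to\gamma_d\sqrt{\{y(2-y)\}_+}\,. \tag{7}$$

The choice $y=1$ attains the largest possible gain. Clustering is also necessary, even when the signal frequency is uncertain. For $R\ge1$, let

$$V(R)=\max_\mu\ \min_{|t|\le\frac12\log R}\int\operatorname{sech}(t-s)\,\mu(ds),$$

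where $\mu$ ranges over probability measures on $\mathbb R$. Let $\underline G$ be the smallest gain of a grid over single-eigenspace directions with eigenvalue in $[\lambda,R\lambda]$.

**Theorem 3.2** (Minimax grids collapse). *Fix $R\ge1$ and assume (3).*

*(i) The supremum of $\underline G$ over grids of $L$ times is $\{\gamma_dV(R)+o(1)\}L$.*

*(ii) There is a finite set $Y_R\subset(0,\infty)$, depending only on $R$, with the following property. If $\underline G/L\to\gamma_dV(R)$ along a sequence of grids, then every neighborhood of $Y_R$ contains all but $o(L)$ of the numbers $a_\ell\lambda/L$.*

*(iii) If $R\le3+2\sqrt2$, then $V(R)=2\sqrt R/(1+R)$ and one can take $Y_R=\{2/(1+R)\}$. As $R\to\infty$, $V(R)\sim\pi/\log R$.*

In particular, geometric grids whose largest-to-smallest ratio stays away from one are not asymptotically optimal for any fixed $R$.

The chi-square test pays for its $L$ degrees of freedom, but the gain exceeds this cost. Let $s_*=c\,\mathcal E_*$ be the Gaussian shift of the best single time, where $c$ may depend on $\lambda$ and $L$. Write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

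**Corollary 3.3** (Best attainable power). *Assume (3), with a direction in the eigenspace of $\lambda$ and level $\alpha\in(0,1)$. Power refers to the limit $n\to\infty$.*

*(i) If $s_*L^{1/4}\to t\in[0,\infty)$, the supremum of the RA power over grids of $L$ times tends to $\Phi(\gamma_dt^2/\sqrt2-z_{1-\alpha})$.*

*(ii) If $L^{-1/4}\ll s_*\ll1$, the RA power of a cluster at $L/\lambda$ tends to one. The power of the single-kernel test tends to $\alpha$ for every diffusion kernel and every finite nonnegative combination of diffusion kernels.*

*(iii) If $s_*\ll L^{-1/2}$, the total-variation distance between the null and alternative limits of $\boldsymbol S_n/\sqrt{\log n}$ tends to zero, uniformly over grids.*

Part (ii) shows that negative weights are essential. Part (iii) limits every other decision rule based on the same Gaussian limit.

### 3.3 THE COST OF RANK THRESHOLDING

A cluster has a nearly singular covariance, so a cutoff can remove its gain. The next result determines how much any grid can keep.

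**Theorem 3.4** (Sharp cutoff law). *Let $\lambda\to\infty$, let $\kappa=\kappa(\lambda)\in(0,1]$, and suppose $\Lambda:=\log(\lambda^q/\kappa)=o(\sqrt\lambda)$. Consider directions in the eigenspace of $\lambda$ and grids with $\log L=o(\Lambda)$.*

*(i) Every such sequence of grids satisfies $G_\kappa\le\{\gamma_d/\pi+o(1)\}\Lambda$.*

*(ii) Equality holds for the times $a_\ell=(1+e^{\ell/W})/\lambda$, $\ell\in\mathbb Z$, $|\ell|\le2W^2$, where $W=(\Lambda-\sqrt\Lambda)/\pi$.*

*(iii) Take any finite sample sizes $n=n(\lambda)\ge2$ in (1), with $n\varepsilon_n^2\le e^{o(\Lambda)}\log n$ and with the density of $Q_n$ between $0$ and $2\rho$. With probability at least $1-1/\Lambda$, every $v\neq0$ in the span of the eigenvectors of $\widehat{\boldsymbol G}_n$ with eigenvalue above $\kappa$ satisfies $\mathcal G(v)\le\{\gamma_d/\pi+o(1)\}\Lambda$.*

Part (iii) gives a lower bound on sample size. Suppose $\log\lambda\ll L\ll\sqrt\lambda$ and the conditions on $Q_n$ hold with $n\varepsilon_n^2\le e^{o(L)}\log n$. Suppose also that, with probability bounded away from zero, the retained space contains a vector with the optimal gain $\{\gamma_d-o(1)\}L$. Lowering the cutoff only enlarges that space, so part (iii) forces $\Lambda\ge\{\pi-o(1)\}L$. For $\kappa_n=(\log n)^{-1/8}$ this means

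$$n\ge\exp\exp\{(8\pi-o(1))L\}. \tag{8}$$

This obstruction comes from thresholding in the basis of raw diffusion kernels. A deterministic change of basis removes the small population eigenvalues. Let $\mathsf L_k$ be the Laguerre polynomials orthonormal for $x^{q-1}e^{-x}dx$.

**Proposition 3.5** (A well-conditioned basis for a cluster). *Assume (3), and let $a=yL/\lambda$ for fixed $y>0$. The spectral weights*

$$\lambda_j\longmapsto(2a)^{q/2}\,\mathsf L_k\Big(2a\,\frac{1-e^{-\epsilon\lambda_j}}{\epsilon}\Big)e^{-a\lambda_j},\qquad 0\le k<L,$$

*span the same kernels as the grid $a,a+\epsilon,\dots,a+(L-1)\epsilon$. For large $\lambda$ and $0<\epsilon<\epsilon_0(\lambda,L)$, their null covariance has all eigenvalues in $[C^{-1},C]$, where $C$ depends only on $M$ and $\rho$.*

The gain $G$ is invariant under a change of basis. In this basis, every cutoff below $C^{-1}$ therefore preserves the gain (7).

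## 4 A RIPPLE ON THE CIRCLE

Take the uniform null on the unit circle and the direction $\sqrt2\cos kx$, so that $\lambda=k^2$. Let $k\to\infty$, $L=\lfloor\sqrt k\rfloor$ and $a_\ell=(L+\ell/L)/k^2$ for $1\le\ell\le L$. These times differ by a factor of at most $1+1/L$. Each is a poor choice alone: by Lemma A.3, its squared efficiency is $e^{-(2+o(1))L}$ times the optimum.

Together they have gain $\{\sqrt{2e/\pi}+o(1)\}L\approx1.32L$. This exceeds the gain $L$ that would come from $L$ independent copies of the best single-time statistic. The frequency need not be known exactly. By (7), the grid keeps a fraction $\sqrt3/2-o(1)$ of this gain at every eigenvalue in $[k^2/2,3k^2/2]$. At $s_*=L^{-1/8}$, its limiting power against $\cos kx$ tends to one, and that of every single time tends to $\alpha$.

## 5 CONCLUDING REMARKS

In the regime (3), the resolution $\Omega$ determines the leading efficiency of a diffusion grid. For single-eigenspace alternatives, optimal grids obtain their resolution from contrasts between nearly equal times. A covariance cutoff limits the usable resolution to $\Lambda/\pi$.

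The power statements are iterated limits within the family of diffusion-kernel martingale tests. They give no finite-sample calibration for growing $L$, and they do not compare this family with all two-sample tests. We also leave open the range $L\asymp\sqrt\lambda$, where the remainder in Weyl's law is no longer negligible.

## A PRELIMINARY BOUNDS AND SPECTRAL TOOLS

Constants may depend on $M$, $\rho$ and parameters declared fixed. They never depend on the grid.

The local Weyl law (Hörmander, 1968) states that $\sum_{\lambda_j\le x}\varphi_j^2=C_Mx^q+O(x^{q-1/2})$ uniformly on $M$ as $x\to\infty$, for a constant $C_M>0$. Put $r_j=\int\rho^2\varphi_j^2\,d\mathfrak m$. These numbers are bounded above and away from zero, and for some $w>0$,

$$\sum_{\lambda_j\le x}r_j=\frac wq\,x^q+O(x^{q-1/2})\qquad\text{for all }x>0.$$

Rescale by $x_j=\lambda_j/\lambda$, and set $h=\lambda^{-1/2}$ and $\sigma=(w\lambda^q)^{-1}\sum_jr_j\delta_{x_j}$. Then

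$$\sigma((0,x])=x^q/q+O(hx^{q-1/2}). \tag{9}$$

If $F$ is locally absolutely continuous, bounded and rapidly decreasing, integration by parts gives

$$\Big|\int F\,d\sigma-\int_0^\infty F(x)\,x^{q-1}dx\Big|\le Ch\int_0^\infty|F'(x)|\,x^{q-1/2}dx. \tag{10}$$

For real functions on $(0,\infty)$, define

$$\langle f,g\rangle=(w\lambda^q)^{-1}\sum_{j,l}c_{jl}^2f(x_j)g(x_l),\qquad\|f\|^2=\langle f,f\rangle .$$

Since $\operatorname{Var}_{\rho\mathfrak m}(u)=\inf_t\int(u-t)^2\rho\,d\mathfrak m$, the spectrum of $\mathsf C=(c_{jl})$ lies in $[\min\rho,\max\rho]$. The double sum in $\|f\|^2$ is the squared Hilbert–Schmidt norm of $\mathsf C^{1/2}\operatorname{diag}(f(x_j))\mathsf C^{1/2}$. Hence

$$C^{-1}\int f^2d\sigma\le\|f\|^2\le C\int f^2d\sigma. \tag{11}$$

Write $b_\ell=a_\ell\lambda$ and $f_v(x)=\sum_\ell v_\ell e^{-b_\ell x}$, so that $v^\top\boldsymbol\Gamma v=4w\lambda^q\|f_v\|^2$. A nonzero real exponential sum with $L$ terms has at most $L-1$ real zeros. Thus $\boldsymbol\Gamma$ is positive definite.

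**Lemma A.1** (Approximate diagonalization). *Let $(k_j)$ and $(m_j)$ be square summable, with $|k_j-k_l|\le(m_j+m_l)|\sqrt{\lambda_j}-\sqrt{\lambda_l}|$. Then*

$$\sum_j\Big(\sum_lc_{jl}^2k_l-r_jk_j\Big)^2\le C\Big(\sup_jk_j^2+\sum_jm_j^2\Big).$$

*Proof.* Let $\rho_j=\int\rho\varphi_j\,d\mathfrak m$. The numbers $(c_{jl})_l$ are the coefficients of the mean-zero function $g_j=\rho\varphi_j-\rho_j\rho$. Thus $\sum_lc_{jl}^2=r_j+O(|\rho_j|)$, where $\sum_j\rho_j^2<\infty$.

We have $\|\nabla\varphi_j\|_{L^2}=\sqrt{\lambda_j}$ and $\lambda_j|\rho_j|\le\|\Delta\rho\|_{L^2}$. The product rule therefore gives $\|(\Delta+\lambda_j)g_j\|_{L^2}^2\le C\lambda_j$, and so

$$\sum_lc_{jl}^2(\sqrt{\lambda_j}-\sqrt{\lambda_l})^2\le\lambda_j^{-1}\sum_lc_{jl}^2(\lambda_j-\lambda_l)^2\le C.$$

By Cauchy–Schwarz, the left side of the lemma is at most $C\sum_j\rho_j^2k_j^2+C\sum_{j,l}c_{jl}^2(k_l-k_j)^2$. The hypothesis, the symmetry of $c_{jl}$ and the last display complete the proof. □

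Call $k$ a *$W$-peak* if

$$|k(e^u)|+W^{-1}|\partial_uk(e^u)|\le CE(u),\qquad E(u)=\frac{We^{-u^2/2}}{1+W|u|}.$$

**Lemma A.2** (Peaks). *Let $W\to\infty$ and $hW\to0$. For a $W$-peak $k$, uniformly in $f\in L^2(\sigma)$,*

$$\langle f,k\rangle=\int fk\,d\sigma+o(\sqrt W)\|f\|,\qquad\|k\|^2=\int_{\mathbb R}k(e^u)^2du+o(W).$$

*Proof.* Treating $|u-t|\le1/W$ and $|u-t|>1/W$ separately gives

$$|k(e^u)-k(e^t)|\le CW\{E(u)+E(t)\}\min(1,|u-t|).$$

Also $\min(1,|u-t|)\le C|e^{u/2}-e^{t/2}|/\max(e^{u/2},e^{t/2})$. Lemma A.1 therefore applies to $k_j=k(x_j)$ with $m_j=ChWE(\log x_j)x_j^{-1/2}$. By (10) and $\lambda^{-q}\le h$,

$$\lambda^{-q}\Big(\sup_jk_j^2+\sum_jm_j^2\Big)\le ChW^2+Ch^2W^2(W+hW^2)=o(W).$$

Cauchy–Schwarz and (11) prove the first claim. For the second, take $f=k$. By (10), $\int k^2d\sigma=\int k(e^u)^2e^{qu}du+O(hW^2)$. Removing the factor $e^{qu}$ costs $O(\log W)$. □

**Lemma A.3** (The best single time). *As $a\downarrow0$, $N(a)\sim w\Gamma(q)(2a)^{-q}$. For fixed $R$ and $\lambda\to\infty$, uniformly over directions supported in $[\lambda,R\lambda]$,*

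$$4w\Gamma(q)\,\mathcal E_*^2\sim\sup_{a>0}(2a)^qA(a)^2\asymp\lambda^{-q}.$$

*Proof.* Apply Lemma A.1 with $k_j=e^{-a\lambda_j}$ and $m_j=C\sqrt a\,e^{-a\lambda_j/2}$. Its right side is $O(1+a^{1-q})=o(a^{-q})$. Hence $N(a)=\sum_jr_je^{-2a\lambda_j}+o(a^{-q})$, and Weyl's law gives the first claim.

By (11), $N(a)\ge C^{-1}e^{-2a\lambda_1}$, while $A(a)\le e^{-a\lambda}$. So both $A^2/N$ and $(2a)^qA^2$ are $o(\lambda^{-q})$ uniformly on $a\ge\lambda^{-1/2}$. On $a<\lambda^{-1/2}$ the first claim applies. Finally, $e^{-aR\lambda}\le A(a)\le e^{-a\lambda}$ gives the order $\lambda^{-q}$. □

For a direction in the eigenspace of $\lambda$, the supremum equals $\{q/(e\lambda)\}^q$. Therefore

$$\mathcal G(v)=\{\pi\gamma_d+o(1)\}\,f_v(1)^2/\|f_v\|^2. \tag{12}$$

Both of our upper bounds come from the next lemma.

**Lemma A.4** (Analytic growth limits concentration). *Fix $U>0$ and $0<\delta\le1/4$, and put $y=\delta U$. Let $W\to\infty$ and $hW\to0$. Suppose $\|f\|\le1$, and suppose $u\mapsto f(e^u)$ is analytic and bounded by $e^{yW}$ on the rectangle $|\operatorname{Re}u|\le3U$, $|\operatorname{Im}u|\le y$. Then eventually $f(1)^2\le(1+2\delta)W/\pi$, uniformly in $f$.*

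*Proof.* **Step 1: localization.** Put $F(u)=f(e^u)\exp(-2yWu^2/U^2)$. On the rectangle,

$$|F(u)|\le\exp\big[yW\{1+2\delta^2-2(\operatorname{Re}u)^2/U^2\}\big].$$

In particular, $|F|\le e^{-yW/2}$ where $|\operatorname{Re}u|\ge U$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $[-U,U]$ and supported in $[-2U,2U]$. Let $Z=\zeta F$ on $\mathbb R$, $\widehat Z(\tau)=\int Z(u)e^{-i\tau u}du$, and $W'=(1+3\delta^2)W$.

For $|\tau|\ge W'$, move the integral over $[-U,U]$ to $\operatorname{Im}u=-y\operatorname{sign}\tau$. The horizontal side contributes $O(e^{-\delta^2yW})$. The vertical sides and the rest of the real line contribute $O(e^{-yW/2})$.

Cauchy's estimates and integration by parts also give $|\widehat Z(\tau)|\le C_pe^{2yW}|\tau|^{-p}$ for each fixed $p$. Take the geometric mean of the two bounds with weights $1-2/p$ and $2/p$. For sufficiently large fixed $p$, this yields

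$$|\widehat Z(\tau)|\le C\tau^{-2},\qquad|\tau|\ge W'. \tag{13}$$

**Step 2: continuous norms.** By Plancherel's identity and (13), $\|Z'\|_2\le W'\|Z\|_2+o(1)$. Since $|Z(u)|\le|f(e^u)|$, (10) and (11) give $\|Z\|_2^2\le C+Ch\|Z\|_2\|Z'\|_2$. Because $hW\to0$, it follows that $\|Z\|_2\le C$ and $\|Z'\|_2\le CW$.

**Step 3: reproduction.** Choose a smooth even $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-1-\delta,1+\delta]$. Define $\psi$ by $\widehat\psi(\tau)=\chi(\tau/W')$. Then $\|\psi\|_2^2\le(1+\delta)W'/\pi$ and $\|\psi'\|_2\le CW^{3/2}$. The function

$$k(e^u)=\zeta(u)\exp(-2yWu^2/U^2-qu)\,\psi(u)$$

is a $W$-peak with $\int k(e^u)^2du\le\|\psi\|_2^2+o(W)$. Using (13), then (10) with Step 2, and then Lemma A.2,

$$f(1)=\int Z\psi\,du+o(1)=\int fk\,d\sigma+O(hW^{3/2})+o(1)=\langle f,k\rangle+o(\sqrt W).$$

Thus $f(1)^2\le\|k\|^2+o(W)\le(1+\delta)(1+3\delta^2)W/\pi+o(W)$. Finally, $(1+\delta)(1+3\delta^2)<1+2\delta$. □

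## B PROOF OF THE MULTISCALE EFFICIENCY FORMULA

We use Theorem 1 of Borwein and Erdélyi (2000). Let $F$ be a real exponential sum with real exponents and at most $L$ nonconstant terms, and let $0<s\le1/2$. If $|F|\le1$ on a subset of $[-1,1]$ of measure at least $2-s$, then $|F(0)|\le e^{CLs}$ for an absolute constant $C$.

**Lemma B.1** (Growth between eigenvalues). *Assume (3) and fix $\eta>0$. If $\|f_v\|\le1$, then $\sup_{x\ge\eta}|f_v(x)|\le e^{o(L)}$, uniformly over grids.*

*Proof.* Let $x\ge\eta$ and $I=\{t\in[x/2,3x/2]:|f_v(t)|>\sqrt L\}$. By (11), $\sigma(I)\le C/L$. Each of $f_v\pm\sqrt L$ has at most $L$ zeros, so $I$ consists of at most $2L+1$ intervals. By (9),

$$\sigma(I)\ge C^{-1}x^{q-1}|I|-CLhx^{q-1/2}.$$

Hence $|I|/x\le C(L^{-1}+Lh)\to0$. The cited inequality gives $|f_v(x)|\le\sqrt L\exp\{C(1+L^2h)\}=e^{o(L)}$. □

Write $H(r)=\sum_\ell2b_\ell/(b_\ell^2+r^2)$ and $\Omega=\Omega(\lambda)$.

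**Lemma B.2** (Stability of the resolution). *Let $0<\delta\le1/4$ and $\eta=\delta^2/400$. Then $H(\Omega+\delta L)\le1-5\eta$. If $\Omega\ge\delta L$, then $H(\Omega-\delta L)\ge1+5\eta$.*

*Proof.* Let $0\le r\le L$ and $r'=r+\delta L$. The terms with $b_\ell>4L$ sum to at most $1/2$. Every other term is at least $1+\delta^2/20$ times as large at $r$ as at $r'$. Thus

$$H(r)-H(r')\ge20\eta\{H(r')-1/2\}.$$

For the first claim take $r=\Omega$, where $H\le1$. For the second take $r'=\Omega>0$, where $H=1$. □

Contour integrals of Blaschke products are a standard tool for exponential sums (Newman, 1976; Borwein et al., 1994). The equation in (4) is the stationary-phase equation of such an integral, as in Stefánsson (2010). Step 3 below follows the comparison idea of Lubinsky (2009).

*Proof of Theorem 3.1.* Let $K$ represent evaluation at $1$ in the space $\{f_v\}$ with inner product $\langle\cdot,\cdot\rangle$. Then $K(1)=\|K\|^2=\max_vf_v(1)^2/\|f_v\|^2$. By (12), formula (5) follows from

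$$K(1)=\Omega/\pi+o(L). \tag{14}$$

Fix $\delta$ and $\eta$ as in Lemma B.2. For positive numbers $\beta_\ell$, write $H_\beta(r)=\sum_\ell2\beta_\ell/(\beta_\ell^2+r^2)$.

**Step 1: upper bound.** Let $\|f_v\|\le1$, $W=\Omega+\delta L$ and $\beta_\ell=b_\ell+1$. For $r\ge W$ and large $L$,

$$H_\beta(r)\le H(r)+2L/r^2\le1-4\eta.$$

Let $Y$ be the Laplace transform of $F(x)=f_v(\eta+x)e^{-x}$. It is rational, vanishes at infinity, and has at most simple poles at the points $-\beta_\ell$. By Lemma B.1, $|Y|\le J$ on the imaginary axis, where $J=e^{o(L)}$. The maximum principle in the left half-plane gives

$$|Y(s)|\le J\prod_\ell\Big|\frac{s-\beta_\ell}{s+\beta_\ell}\Big|,\qquad\operatorname{Re}s\le0.$$

Choose $\phi_0\in(0,\pi/2)$ with $\cos\phi_0=(1-4\eta)/(1-3\eta)$. Consider $s=re^{\pm i(\pi/2+\phi)}$ with $r\ge W$ and $0\le\phi\le\phi_0$. The logarithm of the product is

$$\sum_\ell\operatorname{artanh}\Big(\frac{2\beta_\ell r}{\beta_\ell^2+r^2}\sin\phi\Big)\le rH_\beta(r)\tan\phi\le(1-3\eta)\,r\sin\phi.$$

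Here we used convexity of $\operatorname{artanh}$ on $[0,1)$ and $\operatorname{artanh}(\sin\phi)\le\tan\phi$. Consequently, for $\operatorname{Re}z>1-2\eta$,

$$|Y(s)e^{sz}|\le J\exp\{r(|\operatorname{Im}z|-\eta\sin\phi)\}. \tag{15}$$

Take the upward contour consisting of the segment $[-iW,iW]$, the two arcs $r=W$, $0\le\phi\le\phi_0$, and the two rays $\phi=\phi_0$, $r\ge W$. For real $z>0$, the residue theorem gives $F(z)=(2\pi i)^{-1}\int Y(s)e^{sz}ds$. By (15) and analytic continuation, this identity holds whenever $\operatorname{Re}z>1-2\eta$ and $|\operatorname{Im}z|<\frac12\eta\sin\phi_0$.

The rays contribute $O(J)$. On the segment and the arcs, the integrand is at most $Je^{W|\operatorname{Im}z|}$. Thus, in a fixed complex neighborhood of $1$,

$$|f_v(x)|\le\exp\{W|\operatorname{Im}x|+o(L)\}.$$

Choose $U$ so small that $e^{3U}<1+\delta$ and the exponential maps the rectangle of Lemma A.4 into this neighborhood. On the rectangle, $|\operatorname{Im}e^u|\le e^{3U}y$. Since $W\ge\delta L$, the lemma eventually applies with $(1+\delta)W$ in place of $W$. Hence

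$$K(1)\le(1+2\delta)(1+\delta)(\Omega+\delta L)/\pi.$$

**Step 2: lower bound.** We may suppose $\Omega\ge2\delta L$, since $\delta$ will tend to zero. Now put $W=\Omega-\delta L$. Keep only the indices with $b_\ell>\sqrt L$, and set $\beta_\ell=b_\ell-1$ for these. The omitted terms contribute at most $2L^{3/2}/W^2=o(1)$ to $H(W)$. The shift multiplies each remaining term by at least $1-L^{-1/2}$. By Lemma B.2, eventually

$$H_\beta(\omega)\ge1+4\eta,\qquad|\omega|\le W.$$

Fix a smooth even $\chi$ with $0\le\chi\le1$, compactly supported in $(-1,1)\setminus\{0\}$, such that $\int\chi\ge2-2\delta$. Let $\Theta(\omega)=2\sum_\ell\arctan(\omega/\beta_\ell)$, so that $\Theta'=H_\beta$. Define the real Schwartz functions

$$\psi(x)=\frac1{2\pi}\int\chi(\omega/W)e^{i\omega(x-1)}d\omega,\qquad g(x)=\frac1{2\pi}\int\chi(\omega/W)e^{i\omega(x-1)+i\Theta(\omega)}d\omega .$$

Then $\psi=\mathcal Bg$, where $\mathcal B$ is the Fourier multiplier

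$$e^{-i\Theta(\omega)}=\prod_\ell\frac{\beta_\ell-i\omega}{\beta_\ell+i\omega}.$$

The operator $\mathcal B$ is an isometry of $H^1(\mathbb R)$. By partial fractions, it is a real linear combination of the identity and convolutions with $e^{-\beta_\ell x}\mathbf 1\{x>0\}$. It therefore maps a real Schwartz function supported in $(-\infty,0]$ to one whose restriction to $[0,\infty)$ is a real combination of the $e^{-\beta_\ell x}$.

We next show that $g$ is nearly supported in $(-\infty,0]$. Substitute $\omega=W\xi$ and write the phase as $Wp(\xi)$. For $x\ge-\eta$, on the support of $\chi$,

$$p'(\xi)=x-1+H_\beta(W\xi)\ge x+4\eta.$$

The identity $2\beta/(\beta^2+\omega^2)=(\beta+i\omega)^{-1}+(\beta-i\omega)^{-1}$ gives $|H_\beta^{(m)}(\omega)|\le2\,m!\,L/|\omega|^{m+1}$. Thus $p''$ and $p'''$ are $O(L/W)=O(1)$ on that support. Two integrations by parts yield

$$|g(x)|+|g'(x)|\le C(x+4\eta)^{-2},\qquad x\ge-\eta.$$

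Let $\zeta$ be smooth, equal to one on $(-\infty,-\eta]$ and zero on $[0,\infty)$. Then $\|\psi-\mathcal B(\zeta g)\|_{H^1}=\|(1-\zeta)g\|_{H^1}\le C$, which also bounds the supremum norm. On $x\ge0$, the function $f(x)=e^{1-x}\mathcal B(\zeta g)(x)$ therefore has the form $f_v$ and satisfies

$$f(x)=e^{1-x}\psi(x)+O(e^{-x}). \tag{16}$$

Now $\psi(x)=W\psi_0(W(x-1))$ for a fixed Schwartz function $\psi_0$. After a smooth cutoff near $1$, (16) expresses $f$ as a $W$-peak plus $O(e^{-x})$. The remainder has bounded norm by (10) and (11). Lemma A.2 and Plancherel's identity give

$$f(1)=\frac W{2\pi}\int\chi+O(1),\qquad\|f\|^2=\frac W{2\pi}\int\chi^2+o(L). \tag{17}$$

Hence $K(1)\ge(1-\delta)(\Omega-\delta L)/\pi-o(L)$. All estimates are uniform over grids, so letting $\delta\downarrow0$ proves (14).

**Step 3: distinct eigenvalues.** Use the function $f$ of Step 2 if $\Omega\ge2\delta L$, and $f=0$ otherwise. In this step, the constants multiplying $\delta$ and $\sqrt\delta$ do not depend on $\delta$. By (14), (17) and $\int\chi^2\ge2-4\delta$,

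$$\|K-f\|^2=K(1)-2f(1)+\|f\|^2\le C\delta L+o(L).$$

Applying (14) at an eigenvalue $\lambda_l\in[\lambda/R,R\lambda]$ gives $f_v(x_l)^2\le CL\|f_v\|^2$ for all $v$. Thus $|K(x_l)-f(x_l)|\le C\sqrt\delta L+o(L)$.

The function $\chi(\cdot/W)$ differs from $\mathbf 1_{[-\Omega,\Omega]}$ by at most $4\delta L$ in $L^1$, and $(e^{1-x}-1)/(x-1)$ is bounded on $x\ge0$. Hence (16) gives

$$\Big|f(x)-\frac{\sin\{\Omega(x-1)\}}{\pi(x-1)}\Big|\le C\delta L+o(L).$$

The same bound is immediate when $f=0$. Letting $\delta\downarrow0$,

$$K(x_l)=\frac{\sin\{\Omega(x_l-1)\}}{\pi(x_l-1)}+o(L).$$

Finally, put $\boldsymbol e_j=(e^{-a_\ell\lambda_j})_{\ell\le L}$, so that $\boldsymbol A=\sum_j\theta_j^2\boldsymbol e_j$. With $\lambda_j$ as the reference eigenvalue,

$$\boldsymbol e_j^\top\boldsymbol\Gamma^{-1}\boldsymbol e_l=\frac{K(\lambda_l/\lambda_j)}{4w\lambda_j^q}.$$

Summing with weights $\theta_j^2\theta_l^2$ and applying Lemma A.3 proves (6). □

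On the circle or a round sphere, $\lambda$ has multiplicity of order $\lambda^{q-1/2}$, so $\sigma(\{1\})\ge h/C$. Equations (11) and (12) then give $G\le C\sqrt\lambda$ for every grid, as claimed in Section 3.1.

## C PROOFS FOR OPTIMAL GRIDS AND LOCAL POWER

*Proof of Theorem 3.2.* Put $\tau=\frac12\log R$. For $v>0$, let $\mu_v$ be the empirical law of the numbers $s_\ell=\log\{vL/(a_\ell\lambda\sqrt R)\}$. Substituting $r=vL$ in (4) shows that

$$\Omega(\lambda\sqrt R\,e^t)\ge vL\quad\Longleftrightarrow\quad(\operatorname{sech}*\mu_v)(t)\ge v. \tag{18}$$

Moving mass to the nearest point of $[-\tau,\tau]$ can only increase $\operatorname{sech}*\mu$ on that interval. The minimax theorem for a continuous kernel on a compact square therefore supplies a maximizer $\mu$ for $V=V(R)$. It also supplies a probability measure $\nu$ on $[-\tau,\tau]$ with $\max_{\mathbb R}(\operatorname{sech}*\nu)=V$.

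For (i), let $vL$ be the smallest resolution over the eigenvalues in $[\lambda,R\lambda]$, and suppose $v>0$. By Weyl's law, the corresponding values of $t$ become dense in $[-\tau,\tau]$. Since $\operatorname{sech}$ is Lipschitz, (18) gives

$$v-o(1)\le\int(\operatorname{sech}*\mu_v)\,d\nu=\int(\operatorname{sech}*\nu)\,d\mu_v\le V. \tag{19}$$

Conversely, fix $0<v<V$ and choose distinct $s_1,\dots,s_L$ whose empirical laws converge weakly to $\mu$. The convolutions converge uniformly on $[-\tau,\tau]$. By (18), the resulting grids eventually have resolution at least $vL$ throughout the band. Theorem 3.1 proves (i).

For (ii), we use the analyticity argument familiar from Smith (1971). The function $\operatorname{sech}*\nu$ is real analytic and vanishes at infinity, so its set $S$ of maximizers is finite. Outside any neighborhood of $S$, it is bounded away from $V$. An asymptotically optimal sequence has $v\to V$, so (19) forces $\mu_v$ to concentrate near $S$. Take $Y_R=\{Ve^{-s}/\sqrt R:s\in S\}$.

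For (iii), the measure $\nu=(\delta_{-\tau}+\delta_\tau)/2$ gives

$$(\operatorname{sech}*\nu)(s)=\frac{\cosh\tau\,\cosh s}{\cosh^2s+\sinh^2\tau}.$$

The condition $R\le3+2\sqrt2$ is equivalent to $\sinh\tau\le1$. Under it, the unique maximum is at $s=0$ and equals $\operatorname{sech}\tau=2\sqrt R/(1+R)$. The measure $\mu=\delta_0$ attains this value, which identifies $V$ and $Y_R$.

For large $R$, integration over $t$ gives $2\tau V\le\int\operatorname{sech}=\pi$. The uniform law on $[-\tau-\sqrt\tau,\tau+\sqrt\tau]$ gives $2\tau V\ge\pi-o(1)$. □

*Proof of Corollary 3.3.* The noncentrality in (2) is $s_*^2G$. If $\xi/\sqrt{2L}\to z<\infty$, then $\{\chi_L^2(\xi)-L\}/\sqrt{2L}\Rightarrow N(z,1)$. Power increases with $\xi$, and the largest gain is $\{\gamma_d+o(1)\}L$, attained by a cluster at $L/\lambda$. This proves (i) and the first claim of (ii).

If $v$ has nonnegative entries, then $f_v$ is nonnegative and decreasing. By (11), $f_v(1)^2\sigma((0,1])\le C\|f_v\|^2$, so $\mathcal G(v)\le C$ by (9) and (12). The Gaussian shift of the combined kernel is therefore $O(s_*)\to0$, which completes (ii).

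For (iii), the Kullback–Leibler divergence between the two Gaussian limits is $s_*^2G/2=O(s_*^2L)\to0$. □

## D PROOFS FOR RANK THRESHOLDING

A logarithmic resolution limit for Laplace inversion, obtained through the Mellin transform, goes back to McWhirter and Pike (1978). Step 3 combines that viewpoint with the trapezoidal construction of exponential sums in Beylkin and Monzón (2010).

*Proof of Theorem 3.4.* **Step 1: population upper bound.** Consider any $v\neq0$ with

$$v^\top\boldsymbol\Gamma v\ge\kappa e^{-o(\Lambda)}|v|^2, \tag{20}$$

and normalize it so that $\|f_v\|=1$. Then $|v|^2\le e^{\Lambda+o(\Lambda)}$. On the strip $|\operatorname{Im}u|\le\pi/2$ we have $\operatorname{Re}e^u\ge0$, so

$$|f_v(e^u)|\le\sqrt L\,|v|\le e^{\Lambda/2+o(\Lambda)}.$$

Apply Lemma A.4 with $y=\pi/2$, $U=y/\delta$ and $W=(1+\delta)\Lambda/\pi$. Letting $\delta\downarrow0$ gives $f_v(1)^2\le\{1+o(1)\}\Lambda/\pi^2$. Every vector in the retained space of $\boldsymbol\Gamma$ satisfies (20), so (12) proves (i).

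**Step 2: empirical directions.** We have $v^\top\boldsymbol D_i=g(X_i)-g(Y_i)$, where $g=\sum_jf_v(x_j)\bar\xi_{i-1,j}\varphi_j$ depends only on earlier pairs. Both densities are bounded, so

$$\mathbb E(v^\top\boldsymbol D_i)^2\le C\sum_jf_v(x_j)^2\,\mathbb E\bar\xi_{i-1,j}^{\,2}\le C\Big(\varepsilon_n^2+\frac1{i-1}\Big)v^\top\boldsymbol\Gamma v.$$

Thus $\mathbb E\operatorname{tr}(\boldsymbol\Gamma^{-1}\widehat{\boldsymbol G}_n)\le LB_n$, where $B_n=C(1+n\varepsilon_n^2/\log n)=e^{o(\Lambda)}$. By Markov's inequality, $\widehat{\boldsymbol G}_n\preceq\Lambda LB_n\boldsymbol\Gamma$ with probability at least $1-1/\Lambda$. On this event, every empirically retained vector satisfies (20). Step 1 proves (iii).

**Step 3: construction.** Let $W=(\Lambda-\sqrt\Lambda)/\pi$ and $k_0(e^u)=e^{-u^2}\sin(Wu)/(\pi u)$. The Mellin transform of $k_0$ is the entire function

$$\widetilde k(s)=\int k_0(e^u)e^{su}du=\frac1{2\sqrt\pi}\int_{-W}^We^{(s+i\omega)^2/4}d\omega.$$

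For $|\operatorname{Re}s|\le1$ and $\tau=\operatorname{Im}s$, this formula and Stirling's formula give

$$|\widetilde k(s)|\le Ce^{-(|\tau|-W)_+^2/4},\qquad|\Gamma(s)|^{-1}\le C(1+|\tau|)^{3/2}e^{\pi|\tau|/2}.$$

Define

$$m(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\frac{\widetilde k(s)}{\Gamma(s)}\,e^{st}ds.$$

This function is entire and real on $\mathbb R$. Moving the line to $\operatorname{Re}s=-1$ when $\operatorname{Re}t>0$, we obtain

$$|m(t)|\le CW^2\exp\{(\pi/2+|\operatorname{Im}t|)W-|\operatorname{Re}t|\},\qquad|\operatorname{Im}t|\le1. \tag{21}$$

For $\operatorname{Re}s>0$ and $x>0$, $\int e^{st}\exp(-e^tx)\,dt=\Gamma(s)x^{-s}$. Fubini's theorem and Mellin inversion therefore give

$$k_0(x)=\int_{\mathbb R}m(t)\exp(-e^tx)\,dt.$$

The integrand also obeys (21), uniformly in $x>0$. By Poisson summation, the trapezoidal rule with step $1/W$ has error $O(W^2e^{(\pi/2+1-2\pi)W})$. Omitting the nodes with $|t|>2W$ costs $O(W^2e^{(\pi/2-2)W})$. Both errors tend to zero. On the grid in (ii), the coefficients $v_\ell=e\,m(\ell/W)/W$ thus satisfy

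$$f_v(x)=e^{1-x}k_0(x)+o(1)e^{-x},\qquad|v|\le CW^2e^{\pi W/2}.$$

The main term is a $W$-peak. By Lemma A.2, $f_v(1)\sim W/\pi$ and $\|f_v\|^2\sim W/\pi$.

**Step 4: the discarded part.** Let $v^-$ be the orthogonal projection of $v$ onto the eigenvectors of $\boldsymbol\Gamma$ with eigenvalue at most $\kappa$. Then

$$\|f_{v^-}\|^2\le Ce^{-\Lambda}|v|^2\le CW^4e^{-\sqrt\Lambda},\qquad\sqrt L\,|v^-|\le CW^3e^{(\Lambda-\sqrt\Lambda)/2}.$$

Eventually $\Lambda f_{v^-}$ has norm at most one and is bounded by $e^{\Lambda/2}$ on the right half-plane. Lemma A.4, with $y=\pi/2$ and $\Lambda/\pi$ in place of $W$, gives $f_{v^-}(1)^2=O(1/\Lambda)$. The retained vector $v-v^-$ therefore satisfies

$$\frac{f_{v-v^-}(1)^2}{\|f_{v-v^-}\|^2}\sim\frac W\pi\sim\frac\Lambda{\pi^2}.$$

Equation (12) and part (i) prove (ii). □

*Proof of Proposition 3.5.* The $k$th weight is $e^{-a\lambda_j}$ times a polynomial of exact degree $k$ in $e^{-\epsilon\lambda_j}$. This proves the claim about spans.

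As $\epsilon\downarrow0$, the weights converge in $\ell^2$, by dominated convergence, to $(2a)^{q/2}\mathsf L_k(2a\lambda_j)e^{-a\lambda_j}$. It suffices to bound the covariance of these limits. Its quadratic form at $v$ is $4w\|f\|^2$, where

$$f(x)=(2b)^{q/2}\sum_{k<L}v_ku_k(2bx),\qquad b=yL,\qquad u_k(x)=\mathsf L_k(x)e^{-x/2}.$$

The Laguerre equation reads $-x^{1-q}(x^qu_k')'+xu_k/4=(k+q/2)u_k$. Orthonormality and integration by parts give

$$\int_0^\infty f^2x^{q-1}dx=|v|^2,\qquad\int_0^\infty(f')^2x^qdx\le2b(L+q)|v|^2.$$

By (10) and Cauchy–Schwarz, $\int f^2d\sigma=\{1+O(hL)\}|v|^2$. Since $hL\to0$, (11) completes the proof. □
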